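# Adaptive Ordering of Two Independent Channels Can Increase Network Capacity by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fong's model of networks with zero-delay edges, independent channels are operated once per time slot in a predetermined order. We ask what happens if one node may choose the order in each slot from its past observations, without the choice being announced. For every positive integer $R$ and every $\epsilon>0$, we construct a five-node unicast network with two independent noisy multi-terminal channels and cut-set bound $R$. Its capacity is at most $\epsilon$ under every predetermined order and at least $R-\epsilon$ under adaptive ordering. The order used is independent of the message. Noise is necessary, because with $\alpha$ deterministic channels the gain is at most a factor of $\alpha$. We also show that network equivalence, which holds for predetermined orders, fails for adaptive ones. In a six-node variant of the network, replacing one noiseless link by an erasure channel of equal capacity lowers the capacity from at least $R-\epsilon$ to at most $\epsilon$. The alphabets are finite but very large, and depend on $R$ and $\epsilon$.

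## I. Introduction

This paper concerns slotted networks in which a symbol received from one channel can be used, within the same slot, to form the input of another. Fong [1] models such a network by $\alpha$ independent channels, each of which may have several transmitters and receivers, together with a *channel operation sequence* that is fixed in advance. He proves that the classical cut-set bound holds for every such sequence. For multicast over point-to-point channels, he deduces that the sequence has no effect on capacity.

An interleaving argument shows that a predetermined sequence has no effect on the capacity region of any network of independent channels (Proposition 1). It is therefore natural to ask whether the word "predetermined" matters. A node that waits for one channel before driving another could decide from its own data which one to wait for. We show that this freedom can account for almost all of the capacity.

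### A. A Motivating Example

A controller is connected to two relays by two independent channels. Channel $i\in\{1,2\}$ takes a binary string $x_i$ from the controller and draws a uniform string $U_i$. It gives $U_i$ to the controller and the first relay, and $U_i+x_i$ to the second relay. Each relay alone sees pure noise.

The controller holds a secret function $\psi$ and a secret direction $\sigma\in\{1,2\}$. It wants the first relay to hold some pair $(a_1,a_2)$, and the second relay to hold
$$
(a_1,\ a_2+\psi(a_1))\quad\text{if }\sigma=1,\qquad\qquad (a_1+\psi(a_2),\ a_2)\quad\text{if }\sigma=2 .
$$
If the controller chooses the order, one slot suffices. It sends $0$ on channel $\sigma$, reads $U_\sigma$, and sends $\psi(U_\sigma)$ on the other channel.

With a predetermined order, it could use the channels in the order $1,2,1$. One of the two uses of channel 1 would then be the right one, but neither relay would know which. After $d$ independent repetitions, each relay has $2^d$ candidates. We build a network whose destination needs the relays to pick matching candidates, and we prove that coding cannot remove the difficulty.

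### B. Main Contribution and Related Work

Theorem 1 gives a network with two independent channels in which adaptive ordering nearly attains the cut-set bound, while every predetermined order achieves an arbitrarily small rate. Two is the least number of channels for which there is a choice of order.

Theorem 2 concerns network equivalence. Koetter, Effros and Médard [5] proved that, under unit delays, an independent point-to-point channel of positive capacity can be replaced by a bit pipe of the same capacity without changing the capacity region. Fong [1] proposed extending this theory to zero-delay edges. The extension is immediate for predetermined orders. For adaptive orders it fails by an unbounded factor, when the rest of the network contains multi-terminal channels.

The gains from zero delay found by El Gamal, Hassanpour and Mammen [2], by Fong and Yeung [3], and in the examples of [1] arise in networks whose successive stages are not independent channels. For independent channels, Effros [4] showed that adding finite delays does not change capacity. Proposition 1(a) is a routine variant of her result. Data-dependent schedules are known to help half-duplex relays, because the schedule carries message bits [11]. In our code every channel is used in every slot, and the schedule is independent of the message.

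Data-dependent orders of action were studied by Witsenhausen [6]. Choosing the order of two devices by a classical bit is known as the *classical switch* [7], [8]. The closest recent result that we know is due to Mothe and Bavaresco [9]: any classically controlled ordering of $\alpha$ channels can be simulated by a fixed-order circuit that uses each channel at most $\alpha$ times. That circuit has access to the control and to all channel terminals. Theorem 1 shows that when the terminals belong to separate nodes, no overhead depending only on $\alpha$ suffices, even with block coding and vanishing error. Unlike the capacity gains of the quantum switch [10], the gain here is entirely classical.

Several ingredients are borrowed. The maps in the example are Feistel rounds [12]. Our masking construction elaborates the two-relay example of [1], and its Fourier analysis is in the style of the hidden matching bound of [13]. Lemma 3 is the area argument for erasure channels [14]. The resampling in Lemma 1 is akin to forking [15].

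### C. Paper Outline

Section II fixes the notation, and Section III defines adaptive codes and states the results. Section IV constructs the networks and proves achievability. Section V bounds the probability that the relays match without adaptive ordering. Section VI turns this bound into the converse, and Section VII concludes.

## II. Notation

We write $[n]=\{1,\ldots,n\}$ and $X^k=(X_1,\ldots,X_k)$. For an index set $K$, $X_K=(X_c:c\in K)$. Logarithms are to base 2. For $i\in\{1,2\}$, let $\bar\imath=3-i$. Bits and binary strings are added modulo 2.

Let $\mathbb G=\mathbb F_2^m$. For $o\subseteq\mathbb G$ and $\psi:\mathbb G\to\mathbb G$, put
$$
\Sigma o=\sum_{z\in o}z,\qquad \psi[o]=\sum_{z\in o}\psi(z).
$$
A set is *odd* if its cardinality is odd.

For a finite set $\mathcal A$, densities, norms and averages $\langle\cdot\rangle$ on $\{0,1\}^{\mathcal A}$ refer to the uniform distribution. The Fourier coefficient of $f$ at $S\subseteq\mathcal A$ is $\hat f(S)=\langle f(z)(-1)^{\sum_{a\in S}z(a)}\rangle$. For a density $f$, $D(f)=\langle f\log f\rangle$ is its divergence from the uniform distribution.

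## III. Networks with Adaptive Channel Operation Sequences

We recall the model of [1]. The nodes are $\mathcal I=[N]$, and the edge set $\mathcal E=\mathcal I\times\mathcal I$ is partitioned into $\Omega_1,\ldots,\Omega_\alpha$. On edge $(i,j)$, node $i$ sends $X_{(i,j)}$ and node $j$ receives $Y_{(i,j)}$. Channel $h$ is a finite-alphabet memoryless channel from $X_{\Omega_h}$ to $Y_{\Omega_h}$, and different channels have independent noise. The messages $W_i$ are independent and uniform, and are constant at nodes that are not sources. Every destination must decode all of them with vanishing average error probability.

A code in [1] operates the channels in the same order $\boldsymbol\pi$ in every slot. An input may depend on the sender's message, on what the sender received in earlier slots, and on what it has received from channels operated earlier in the current slot. The capacity region, with the union taken over all $\boldsymbol\pi$, is denoted by $\mathcal C$. A *unit-delay* code never uses outputs of the current slot. The capacity region for unit-delay codes is $\mathcal C^{\mathbf 1}$.

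**Definition 1.** An *adaptive code* has the usual decoders, a scheduling node $s$, and, for each slot $k$, a permutation
$$
\boldsymbol\pi_k=\boldsymbol\pi_k\big(W_s,Y^{k-1}_{\mathcal I\times\{s\}}\big)
$$
of $[\alpha]$ and encoders
$$
X_{(i,j),k}=f_{(i,j),k}\big(W_i,Y^{k}_{\mathcal I\times\{i\}}\big).
$$
The following must hold for every value of $(W_{\mathcal I},Y_{\mathcal E}^{k-1})$ that has positive probability. If $(i,j)\in\Omega_{\pi_k(h)}$, then $f_{(i,j),k}$, as a function of the outputs of slot $k$, depends only on those of channels $\pi_k(1),\ldots,\pi_k(h-1)$.

In slot $k$, each channel is operated exactly once, in the order $\boldsymbol\pi_k$. The capacity region for adaptive codes is denoted by $\mathcal C^{\rm ad}$.

The condition on the encoders excludes deadlocks. The order is not an argument of any encoder or decoder: as in [1], nodes observe only channel symbols. Clearly $\mathcal C^{\mathbf 1}\subseteq\mathcal C\subseteq\mathcal C^{\rm ad}$.

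**Proposition 1.**

(a) $\mathcal C=\mathcal C^{\mathbf 1}$.

(b) A rate tuple achieved by adaptive codes in which $\boldsymbol\pi_k$ depends only on $k$ lies in $\alpha\,\mathcal C$.

(c) If all channels are deterministic, then $\mathcal C^{\rm ad}\subseteq\alpha\,\mathcal C$.

*Proof.* (a) Take a code of length $n$ with order $\boldsymbol\pi$, and run copies $r=0,\ldots,\alpha-1$ of it with independent messages. Copy $r$ makes its $k$th use of channel $\pi(h)$ in slot $\alpha(k-1)+h+r$. No channel is needed twice in one slot, and successive operations of a copy fall in strictly increasing slots. This is a unit-delay code of length $\alpha n+\alpha-1$. It carries $\alpha$ times as many bits, with at most $\alpha$ times the error probability. Other lengths are obtained by padding.

(b) Spread each slot over $\alpha$ slots, using one channel in each.

(c) Replace slot $k$ by $\alpha$ unit-delay slots. In each of these, every node evaluates its slot-$k$ encoders with the outputs of the preceding one in place of the current outputs. In the first it uses arbitrary values. By induction on $h$, from the $h$th of these slots onwards, channels $\pi_k(1),\ldots,\pi_k(h)$ have the same inputs and outputs as under the adaptive code. The nodes record the last outputs as those of slot $k$. ∎

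For one source and one destination, we write $C$ and $C^{\rm ad}$ for the corresponding capacities. The cut-set bound of [1] is then
$$
\max\ \min_T\ I(X_{T\times\mathcal I};Y_{\mathcal I\times T^c}\mid X_{T^c\times\mathcal I}).
$$
The maximum is over input distributions that are independent across channels, and $T$ ranges over node sets that contain the source but not the destination. Our main results follow.

**Theorem 1.** *For every positive integer $R$ and every $\epsilon>0$, there is a network with five nodes, two independent finite-alphabet multi-terminal channels, one source and one destination, whose cut-set bound equals $R$ and for which*
$$
C\le\epsilon\qquad\text{and}\qquad R-\epsilon\le C^{\rm ad}\le R .
$$

**Theorem 2.** *For every positive integer $R$ and every $\epsilon>0$, there is a network with six nodes, three independent finite-alphabet channels, one source and one destination, with the following properties. Two of the channels are multi-terminal, the third is a noiseless point-to-point link, and $C^{\rm ad}\ge R-\epsilon$. When the link is replaced by a suitable erasure channel of the same capacity, $C^{\rm ad}\le\epsilon$.*

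*Remark 1.* By Proposition 1(b), orders that vary with time but not with the data achieve at most $2\epsilon$ in Theorem 1.

*Remark 2.* By Proposition 1(a), the equivalence theorem of [5] carries over to $\mathcal C$. Theorem 2 shows that it does not carry over to $\mathcal C^{\rm ad}$.

## IV. The Networks and Their Adaptive Codes

### A. Network Model

Fix $R$ and an integer $d\ge4$, and set
$$
L=Rd,\qquad \beta=d^{-1/2},\qquad \delta_0=\frac1{d\,2^{d+2}},\qquad J=2^{(24d2^d)^2},\qquad m=J^2. \tag{1}
$$
An *address* is an element $a=(a_{t,1},a_{t,2})_{t\in[d]}$ of $\mathcal A=(\mathbb G^2)^d$. A *key* is a tuple $\theta=(\sigma_t,\psi_t)_{t\in[d]}$ with $\sigma_t\in\{1,2\}$ and $\psi_t:\mathbb G\to\mathbb G$. A key defines a permutation $\phi_\theta$ of $\mathcal A$, where $a'=\phi_\theta(a)$ is given by
$$
a'_{t,\sigma_t}=a_{t,\sigma_t},\qquad a'_{t,\bar\sigma_t}=a_{t,\bar\sigma_t}+\psi_t(a_{t,\sigma_t}). \tag{2}
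$$

The network $\mathcal N$ has a source (node 1), two relays (nodes 2 and 3), a destination (node 4) and a controller (node 5). It is built from three independent components.

*The masking component.* Node 1 inputs bits $X_1,\ldots,X_L$, and each relay inputs $R$ bits. The component independently draws a uniform key $\theta$ and uniform tables $P_\ell,Q_\ell\in\{0,1\}^{\mathcal A}$ for $\ell\in[L]$. It forms the tables
$$
Z_\ell(a)=X_\ell+P_\ell(a)+Q_\ell(\phi_\theta(a)),\qquad a\in\mathcal A. \tag{3}
$$
Its outputs are as follows.

- Node 2 receives $P_1,\ldots,P_L$, and node 3 receives $Q_1,\ldots,Q_L$.
- Node 5 receives $\theta$.
- Node 4 receives $\theta$, the inputs of both relays, and $Z_1,\ldots,Z_L$. Each whole table $Z_\ell$ is independently replaced by an erasure symbol with probability $\beta$.

*Sharing component $i$, for $i=1,2$.* Node 5 inputs $x_i\in\mathbb G$, and the component draws a uniform $U_i\in\mathbb G$. Nodes 2, 4 and 5 receive $U_i$. Node 3 receives $V_i=U_i+x_i$.

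Channel 1 consists of the masking component and sharing component 1. Channel 2 is sharing component 2. The source receives nothing, and the destination sends nothing.

To express this in terms of edges, let $\Omega_1$ and $\Omega_2$ contain the edges $(i,j)$ with $i+j$ even and odd, respectively. Every node has an incoming and an outgoing edge in each class. These carry its output from and its input to that channel, and all remaining alphabets are singletons.

The network $\mathcal N_{\rm pipe}$ has an additional node 6, which receives $\theta$, $U_1$ and $U_2$. Node 5 still receives $\theta$, but no longer receives $U_1$ or $U_2$. The edges are divided by parity as before, except that $(6,5)$ forms a third channel. This channel is noiseless with alphabet $\mathbb G$.

The network $\mathcal N_{\rm era}$ differs from $\mathcal N_{\rm pipe}$ only in the third channel. It has input alphabet $\{0,1\}^{m/\delta_0}$, delivers its input with probability $\delta_0$, and otherwise outputs an erasure. Both versions of the third channel have capacity $m$.

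In slot $k$, we denote the key by $\theta_k$, and we write $U_k=(U_{k,1},U_{k,2})$ and $V_k=(V_{k,1},V_{k,2})$. Source bits and tables are indexed by $c=(j,\ell)\in[n]\times[L]$, where $j$ is the slot. We write $W$ for the message, $P$ and $Q$ for the two collections of tables, and $\mathcal K$ for the set of $c$ such that $Z_c$ is not erased. The $nR$-bit strings sent by the relays are $\mu_2$ and $\mu_3$.

### B. Achievability

Divide time into frames of $d$ slots. The source uses a code for the binary erasure channel with erasure probability $\beta$, and sends $L$ coded bits in the last slot of each frame. Let $j$ be such a slot, and write $\theta_j=(\sigma_t,\psi_t)_{t\in[d]}$.

Let $k$ be the $t$th slot of the next frame. In $\mathcal N$, node 5 chooses the order $(\sigma_t,\bar\sigma_t)$. It inputs $0$ to sharing component $\sigma_t$ and $\psi_t(U_{k,\sigma_t})$ to the other one. In $\mathcal N_{\rm pipe}$, it chooses the order $(\sigma_t,3,\bar\sigma_t)$ and uses the same inputs. Node 6, which knows $\theta_j$, forwards $U_{k,\sigma_t}$ to it.

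At the end of this frame, nodes 2 and 4 hold an address $a$, and node 3 holds $\phi_{\theta_j}(a)$. During the following frame, node 2 sends the $L=Rd$ bits $P_{j,\ell}(a)$, and node 3 sends the bits $Q_{j,\ell}(\phi_{\theta_j}(a))$. By (3), the destination recovers $X_{j,\ell}$ whenever $Z_{j,\ell}$ was not erased.

The three stages use different inputs, so they can be pipelined at a cost of two extra frames in total. Hence
$$
C^{\rm ad}\ge(1-\beta)R\qquad\text{for }\mathcal N\text{ and }\mathcal N_{\rm pipe}. \tag{4}
$$

### C. The Cut-Set Bound of $\mathcal N$

Consider $T=\{1,2\}$. The tables $P_\ell$ act as one-time pads in (3). So, given the inputs of $T^c$, all outputs in $T^c$ other than the $R$ bits from node 2 are jointly independent of the inputs of $T$. This cut has value at most $R$.

With independent uniform inputs, a cut with a relay in $T$ has value at least $R$. A cut with both relays in $T^c$ has value at least $(1-\beta)L\ge R$. Thus the cut-set bound equals $R$.

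Under any adaptive code, $V^n$ is a function of $(\theta^n,U^n)$. The destination's observations are therefore a function of $\mu_2$ and $(\theta^n,U^n,Q,\mathcal K,Z_{\mathcal K})$. The latter tuple is independent of $W$, and $H(\mu_2)\le nR$. Fano's inequality gives $C^{\rm ad}\le R$.

## V. Matching the Relays without Adaptive Ordering

The following definition describes a controller that, in all but a random fraction $\delta$ of the slots, must fix both of its inputs before seeing either output.

**Definition 2.** Let $(\mathcal F_k)_{k=0}^n$ be a filtration. An adapted sequence $(U_k,V_k,\xi_k,E_k)_{k\in[n]}$, with $U_k,V_k,\xi_k\in\mathbb G^2$ and $E_k\in\{0,1\}$, is *$\delta$-steered* if the following hold for every $k$.

- **(S1)** Given $\mathcal F_{k-1}$, the variables $U_k$ and $E_k$ are independent, $U_k$ is uniform, and $E_k=1$ with probability $\delta$.
- **(S2)** Given $\mathcal F_{k-1}$, the variable $V_k$ is uniform.
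- **(S3)** $\xi_k$ is $\mathcal F_{k-1}$-measurable, and $V_k=U_k+\xi_k$ whenever $E_k=0$.

Throughout this section we fix such a sequence and put $\Gamma=(U^n,V^n,\xi^n)$. Each of the tuples $(U_{k+1},\ldots,U_n)$ and $(V_{k+1},\ldots,V_n)$ is uniform and independent of $\mathcal F_k$. Also, $U^n$ is independent of $E^n$.

Let $\gamma=J^{-2}$. For a function $O$ of $U^n$ and a possible value $o$, define
$$
\tau_O(o)=\min\big\{k\in\{0,\ldots,n\}:\Pr\{O=o\mid U^k\}\ge\gamma\big\},
$$
with $\min\emptyset=\infty$. Put $\tau_O=\tau_O(O)$. This is the first time at which the true value of $O$ becomes likely. It is a function of $U^n$ and is at most $n$.

The next lemma says that the argument of a secret function must become likely strictly before the quantity to which the function's value is added.

**Lemma 1.** *Let $\psi:\mathbb G\to\mathbb G$ be uniformly random and $\mathcal F_0$-measurable, and put $\kappa=I(\psi;\Gamma)/m$. Let $O$ and $\bar O$ be functions of $U^n$ whose values are nonempty subsets of $\mathbb G$. Let $b$ be a $\mathbb G$-valued function of $V^n$. Then*
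$$
\Pr\big\{\psi[O]=b+\Sigma\bar O,\ \ \tau_{\bar O}\le\tau_O\big\}\le\delta+3\sqrt{\frac{\kappa+1}{\log J}}. \tag{5}
$$

*Proof.* Write $\tau=\tau_O$.

*Step 1: a short list for $\psi[O]$.* For every $o$, we have $\Pr\{O=o\}\ge\gamma\Pr\{\tau_O(o)\le n\}$. Hence
$$
\sum_o\Pr\{\tau_O(o)\le n\}\le\gamma^{-1}, \tag{6}
$$
and the same holds for $\bar O$. Define
$$
\bar{\mathcal O}_k=\{\bar o:\tau_{\bar O}(\bar o)\le k\},\qquad
\mathcal B_k=\{z\in\mathbb G:\Pr\{b=z\mid V^k\}\ge\gamma^4\}.
$$
If $|\bar{\mathcal O}_k|\le\gamma^{-2}$, let
$$
\mathcal L_k(U^k,V^k)=\{z+\Sigma\bar o:\ z\in\mathcal B_k,\ \bar o\in\bar{\mathcal O}_k\}.
$$
Otherwise let $\mathcal L_k$ be empty. In both cases $|\mathcal L_k|\le\gamma^{-6}$. We set aside four events.

1. The event $|\bar{\mathcal O}_n|>\gamma^{-2}$. Its probability is at most $\gamma$, by (6) for $\bar O$ and Markov's inequality.

2. The event that there are $k$, $o$ and $\bar o\in\bar{\mathcal O}_k$ with $\tau_O(o)=k$, $|\bar{\mathcal O}_k|\le\gamma^{-2}$ and $b=\psi[o]+\Sigma\bar o\notin\mathcal B_k$. Given $\mathcal F_k$, the value $\psi[o]+\Sigma\bar o$ is fixed, and the conditional law of $b$ is its law given $V^k$. By the union bound and (6), the probability is at most $\gamma^{-1}\gamma^{-2}\gamma^4=\gamma$.

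3. The event that $\tau=0$ and $\psi[O]\in\mathcal L_0$. At most $\gamma^{-1}$ fixed sets $o$ have $\tau_O(o)=0$. The list $\mathcal L_0$ is fixed, and each $\psi[o]$ is uniform. The probability is at most $\gamma^{-7}2^{-m}\le\gamma$.

4. The event that $\tau\ge1$ and $E_\tau=1$. Its probability is at most $\delta$, because $\tau$ is independent of $E^n$.

Outside events 1 and 2, the event in (5) implies $\psi[O]\in\mathcal L_\tau$. Outside events 3 and 4 as well, it also implies $\tau\ge1$ and $V_\tau=U_\tau+\xi_\tau$. Its probability is therefore at most $3\gamma+\delta+p$, where
$$
p=\sum_{k=1}^n\Pr\Big\{\tau=k,\ \ \psi[O]\in\mathcal L_k\big(U^k,(V^{k-1},U_k+\xi_k)\big)\Big\}. \tag{7}
$$

*Step 2: resampling the future.* For each $k\in[n]$ and $l\in[J]$, form a *fork*
$$
\tilde U^n=(U^{k-1},\tilde U_k,\ldots,\tilde U_n).
$$
The new symbols are uniform and independent of everything else, including those of the other forks. The *value* of the fork is $O(\tilde U^n)$, and its *list* is $\mathcal L_k(\tilde U^k,(V^{k-1},\tilde U_k+\xi_k))$. The fork is *marked* if $\tau(\tilde U^n)=k$. A marked fork with value $o$ is *successful* if its list contains $\psi[o]$.

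Let $N_{\rm m}$ and $N_{\rm s}$ count the marked and the successful forks. Let $N_{\rm c}$ count the unordered pairs of marked forks with equal values.

The tuple $(\psi,U^{k-1},V^{k-1},\xi_k)$ is $\mathcal F_{k-1}$-measurable. It therefore has the same joint law with fork $(k,l)$ as with $U^n$. Thus
$$
{\rm E}[N_{\rm m}]\le J,\qquad {\rm E}[N_{\rm s}]=Jp. \tag{8}
$$

Order the forks lexicographically, and condition on the sequence $\tilde U^n$ of fork $(k,l)$. Every later fork then has the law of $U^n$ given $U^{k-1}$. So the expected number of later marked forks is at most
$$
J\sum_{k'\ge k}\Pr\{\tau=k'\mid U^{k-1}\}\le J .
$$
Similarly, the expected number of later marked forks with value $o$ is at most $J\Pr\{O=o\mid U^{k-1}\}$. If fork $(k,l)$ is marked and has value $o$, this is less than $J\gamma$, by the definition of $\tau$. Consequently,
$$
{\rm E}[N_{\rm m}^2]\le J+2J^2\le3J^2,\qquad {\rm E}[N_{\rm c}]\le J^2\gamma=1. \tag{9}
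$$

*Step 3: counting the information about $\psi$.* Let $N_{\rm d}$ be the number of distinct values of successful forks. Let $r$ be the rank over $\mathbb F_2$ of the indicator vectors of these values. Then
$$
N_{\rm s}\le N_{\rm d}+N_{\rm c},\qquad N_{\rm d}\le\min\{N_{\rm m},2^r\}.
$$

Let $\Gamma'$ consist of $\Gamma$ and all the new symbols. It determines all marks, values and lists, and $I(\psi;\Gamma')=\kappa m$. For each marked fork, record either that it is unsuccessful or the position of $\psi[o]$ in its list. The resulting record $\Xi$ satisfies
$$
H(\Xi\mid\Gamma')\le{\rm E}[N_{\rm m}]\log(1+\gamma^{-6})\le J\log(1+J^{12})\le m .
$$
Given $(\Gamma',\Xi)$, the function $\psi$ obeys $r$ known, linearly independent, $\mathbb G$-valued equations. Since $\psi$ is uniform,
$$
m\,{\rm E}[r]\le I(\psi;\Gamma',\Xi)\le(\kappa+1)m .
$$
Markov's inequality gives $\Pr\{N_{\rm d}>\sqrt J\}\le2(\kappa+1)/\log J$. By (8), (9) and the Cauchy–Schwarz inequality,
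$$
Jp\le1+\sqrt J+{\rm E}\big[N_{\rm m}\mathbf 1\{N_{\rm d}>\sqrt J\}\big]
\le1+\sqrt J+J\sqrt{\frac{6(\kappa+1)}{\log J}} .
$$
Since $J\ge256$, we have $3J^{-2}+J^{-1}+J^{-1/2}\le\frac12(\log J)^{-1/2}$. Together with $\sqrt6+\frac12<3$, this proves (5). ∎

A relay may send the parity of several table entries instead of a single entry. The next lemma therefore deals with odd sets of addresses.

**Lemma 2.** *Suppose $\delta\le\delta_0$, and let $\theta_1,\ldots,\theta_n$ be independent uniform keys that are $\mathcal F_0$-measurable. Define*
$$
w_j=\max\ \Pr\{S'=\phi_{\theta_j}(S)\},
$$
*where the maximum is over functions $S$ of $U^n$ and $S'$ of $V^n$ whose values are odd subsets of $\mathcal A$. Then $\frac1n\sum_{j=1}^nw_j\le2^{1-d}$.*

*Proof.* Fix $j$, $S$ and $S'$, and write $\theta_j=(\sigma_t,\psi_t)_{t\in[d]}$. Let $O_{t,i}$ be the set of $z\in\mathbb G$ that occur an odd number of times among $(a_{t,i}:a\in S)$. Since $S$ is odd, $O_{t,i}$ is nonempty. Let $b_{t,i}=\sum_{a'\in S'}a'_{t,i}$.

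If $S'=\phi_{\theta_j}(S)$, then summing (2) over $a\in S$ gives, for every $t$ and for $i=\sigma_t$,
$$
\psi_t[O_{t,i}]=b_{t,\bar\imath}+\Sigma O_{t,\bar\imath}.
$$
Apply Lemma 1 to $(\psi_t,O_{t,i},O_{t,\bar\imath},b_{t,\bar\imath})$ for each of the $2d$ pairs $(t,i)$. If $S'=\phi_{\theta_j}(S)$ and none of the $2d$ events in (5) occurs, then
$$
\tau_{O_{t,\sigma_t}}<\tau_{O_{t,\bar\sigma_t}}\qquad\text{for all }t\in[d].
$$
Given $U^n$, at most one vector $(\sigma_1,\ldots,\sigma_d)$ satisfies these inequalities. Since $U^n$ is independent of $\theta_j$, they hold with probability at most $2^{-d}$. Hence
$$
w_j\le2^{-d}+2d\delta+6\sum_{t=1}^d\sqrt{\frac{\kappa_{j,t}+1}{\log J}},
$$
where $m\kappa_{j,t}$ is the mutual information between $\Gamma$ and the $t$th function in $\theta_j$.

These $nd$ functions are independent, so $\sum_{j,t}\kappa_{j,t}\le H(\Gamma)/m\le6n$. The average of $\kappa_{j,t}+1$ is thus at most $6/d+1\le4$. By concavity and (1),
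$$
\frac1n\sum_jw_j\le2^{-d}+2d\delta_0+\frac{12d}{\sqrt{\log J}}=2^{1-d}. \qquad∎
$$

## VI. Converse

We treat two cases together: a unit-delay code for $\mathcal N$, and an arbitrary adaptive code for $\mathcal N_{\rm era}$. Fix such a code of length $n$.

### A. Identifying a Steered Sequence

In $\mathcal N$, let $E_k=0$, and let $\xi_k$ be the pair of inputs of node 5 in slot $k$.

In $\mathcal N_{\rm era}$, let $E_k$ indicate that the third channel delivers its input in slot $k$. Let $\xi_k$ be the value of the slot-$k$ encoders of node 5 when the current output of that channel is set to the erasure symbol.

Draw all the noise of the masking component in advance, and let $\mathcal F_k$ be generated by
$$
(W,\theta^n,P,Q,\mathcal K,U^k,E^k).
$$
Then (S1) and (S3) hold, with $\delta=0$ in the first case and $\delta=\delta_0$ in the second.

For (S2), condition on $\mathcal F_{k-1}$ and $E_k$. This fixes the order in slot $k$, and it fixes the input of the sharing component $i$ that is operated first. The input of the other sharing component is a function of $U_{k,i}$. So $U_k\mapsto V_k$ is a bijection of $\mathbb G^2$, and $V_k$ is uniform. Therefore Lemma 2 applies.

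Let $\Theta=(\theta^n,\Gamma)$. Everything observed by node 5, and by node 6 if present, is a function of $(\theta^n,U^n,E^n)$, and so is $\Theta$. It follows that
$$
W,\ \Theta,\ P,\ Q,\ \mathcal K\ \text{ are mutually independent}. \tag{10}
$$
Moreover, the source bits are functions of $W$, the string $\mu_2$ is a function of $(P,U^n)$, and $\mu_3$ is a function of $(Q,V^n)$.

### B. Using the Erasures to Separate the Tables

Put $G=(\Theta,\mathcal K,\mu_2,\mu_3)$. The destination's observations are a function of $(G,Z_{\mathcal K})$, and $G$ is independent of $W$. Hence
$$
I\big(W;Y^n_{\mathcal I\times\{4\}}\big)\le I(X_{\mathcal K};Z_{\mathcal K}\mid G). \tag{11}
$$
Given $G$, equation (3) is an additive-noise channel whose noise is independent of its input. Its mutual information is concave in the input law and invariant under translations of the input. The right side of (11) therefore cannot decrease if the $X_c$ are replaced by uniform bits that are independent of each other and of $(\Theta,P,Q,\mathcal K)$. We make this replacement.

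Let $\mathcal K_c=\mathcal K\setminus\{c\}$, and define
$$
\Delta_c=(\Theta,\mathcal K_c,P_{\mathcal K_c},Q_{\mathcal K_c},\mu_2,\mu_3).
$$
Then
$$
\begin{aligned}
I(X_{\mathcal K};Z_{\mathcal K}\mid G)
&\overset{\rm(a)}\le\sum_c\Pr\{c\in\mathcal K\}\,I(X_c;Z_{\mathcal K},X_{\mathcal K_c}\mid G,\ c\in\mathcal K)\\
&\overset{\rm(b)}\le\sum_cI(X_c;Z_c,X_{\mathcal K_c},P_{\mathcal K_c},Q_{\mathcal K_c}\mid G,\ c\in\mathcal K)\\
&\overset{\rm(c)}=\sum_cI(X_c;Z_c\mid\Delta_c),
\end{aligned} \tag{12}
$$
where

- (a) follows from the chain rule;
- (b) follows from (3);
- (c) holds because the bits $X_c$ are independent of each other and of $(\Theta,P,Q,\mathcal K)$, and the event $c\in\mathcal K$ is independent of $(X_c,Z_c,\Delta_c)$.

The next lemma shows that the relays still say little about a typical table after this conditioning.

**Lemma 3.** *Let $(P_c)$ be a finite family of independent finite-valued random variables, and let $\mu$ be a function of them. Let $\mathcal K$ contain each index independently with probability $1-\beta$, independently of $(P_c)$. Then*
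$$
\sum_cI(P_c;\mu\mid\mathcal K_c,P_{\mathcal K_c})\le H(\mu)/\beta .
$$

*Proof.* Let $F(s)$ be the average of $I(P_K;\mu)$ over a random set $K$ that contains each index independently with probability $s$. Then $F'(s)$ is the sum over $c$ of the average of $I(P_c;\mu\mid P_{K\setminus\{c\}})$. By independence, this term equals $I(P_c;\mu,P_{K\setminus\{c\}})$, which is nondecreasing in $K$. So $F'$ is nondecreasing, and
$$
\beta F'(1-\beta)\le F(1)-F(1-\beta)\le H(\mu). \qquad∎
$$

### C. Using Fourier Analysis to Bound a Single Term

**Lemma 4.** *Let $\Lambda>1$. To each density $f$ on $\{0,1\}^{\mathcal A}$ one can assign a probability distribution $\rho_f$ on the odd subsets of $\mathcal A$ so that the following holds. Let $X,P,Q$ be independent, where $X$ is a uniform bit and the tables $P,Q$ have densities $f,g$. Let $\phi$ be any permutation of $\mathcal A$, and let $Z(a)=X+P(a)+Q(\phi(a))$. Then*
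$$
I(X;Z)\le\frac{D(f)+D(g)}{\log\Lambda}+\Lambda\Big(\sum_{S\text{ odd}}\rho_f(S)\,\rho_g(\phi(S))\Big)^{1/2}.
$$

*Proof.* Put $f_0=\min\{f,\Lambda\}$ and $g_0=\min\{g,\Lambda\}$. The function $x\ln x-x+1$ is nonnegative and convex, with slope $\ln\Lambda$ at $\Lambda$. It is therefore at least $\max\{x-\Lambda,0\}\ln\Lambda$. Substituting $x=f$ and averaging gives
$$
\langle f-f_0\rangle\le D(f)/\log\Lambda. \tag{13}
$$
By Parseval's identity, $\sum_S\hat f_0(S)^2=\langle f_0^2\rangle\le\Lambda$. So we can choose $\rho_f$, depending only on $f$ and $\Lambda$, with $\rho_f(S)\ge\hat f_0(S)^2/\Lambda$ for every odd $S$.

Let $\nu$ be the density of $P+Q\circ\phi$. Let $\nu_0$ be the same convolution with $f_0,g_0$ in place of $f,g$. Then
$$
0\le\nu_0\le\nu,\qquad
\langle\nu-\nu_0\rangle\le\langle f-f_0\rangle+\langle g-g_0\rangle,\qquad
\hat\nu_0(S)=\hat f_0(S)\,\hat g_0(\phi(S)).
$$
Let a superscript $+$ denote translation by the all-one table. The two conditional densities of $Z$ given $X$ are $\nu$ and $\nu^+$. The binary entropy function at $x$ is at least $2\min\{x,1-x\}$, so
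$$
I(X;Z)\le\tfrac12\|\nu-\nu^+\|_1\le\langle\nu-\nu_0\rangle+\tfrac12\|\nu_0-\nu_0^+\|_2 .
$$
By Parseval's identity, the last term equals $\big(\sum_{S\text{ odd}}\hat\nu_0(S)^2\big)^{1/2}$. Now apply (13) and the choice of $\rho_f$ and $\rho_g$. ∎

### D. Completing the Proofs of Theorems 1 and 2

Fix $c=(j,\ell)$. Given $(\Theta,\mathcal K_c,P_{\mathcal K_c},Q_{\mathcal K_c})$, the remaining tables are independent and uniform by (10). Conditioning on $\mu_2$ then restricts only $P$, and conditioning on $\mu_3$ restricts only $Q$. Thus $P_c$ and $Q_c$ are independent given $\Delta_c$.

Let $f_c$ and $g_c$ be their conditional densities. Then $f_c$ is the density of $P_c$ given $(U^n,\mathcal K_c,P_{\mathcal K_c},\mu_2)$, and $g_c$ is the density of $Q_c$ given $(V^n,\mathcal K_c,Q_{\mathcal K_c},\mu_3)$. Applying Lemma 3 for each value of $U^n$ gives
$$
\sum_c{\rm E}[D(f_c)]=\sum_cI(P_c;\mu_2\mid U^n,\mathcal K_c,P_{\mathcal K_c})\le\frac{nR}\beta. \tag{14}
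$$
The same bound holds for the densities $g_c$.

Now fix $(P,Q,\mathcal K)$, which by (10) does not change the law of $\Theta$. Then $\rho_{f_c}$ is a randomized rule for choosing an odd set from $U^n$, and $\rho_{g_c}$ is such a rule based on $V^n$. Randomized rules are mixtures of deterministic ones, so
$$
{\rm E}\Big[\sum_{S\text{ odd}}\rho_{f_c}(S)\,\rho_{g_c}(\phi_{\theta_j}(S))\Big]\le w_j. \tag{15}
$$

Apply Lemma 4 conditionally on $\Delta_c$, with $\Lambda=2^{d/4}$. Combining (11), (12), (14) and (15) with Jensen's inequality and Lemma 2, we obtain
$$
\frac1nI\big(W;Y^n_{\mathcal I\times\{4\}}\big)
\le\frac{2R}{\beta\log\Lambda}+L\Lambda\Big(\frac1n\sum_jw_j\Big)^{1/2}
\le R\,\eta_d,
$$
where
$$
\eta_d=\frac8{\sqrt d}+\sqrt2\,d\,2^{-d/4}.
$$

By Fano's inequality, $C^{\rm ad}\le R\eta_d$ for $\mathcal N_{\rm era}$, and the unit-delay capacity of $\mathcal N$ is at most $R\eta_d$. By Proposition 1(a), the latter capacity equals $C$.

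Finally, choose $d$ so large that $R\eta_d\le\epsilon$. Then $R\beta\le\epsilon$ as well. Together with (4) and Section IV-C, this proves Theorem 1 with the network $\mathcal N$, and Theorem 2 with the networks $\mathcal N_{\rm pipe}$ and $\mathcal N_{\rm era}$. ∎

## VII. Concluding Remarks

The capacity of a network of independent channels is insensitive to the order of operation when that order is fixed in advance. We have shown that one unannounced binary choice per slot can raise the capacity from nearly zero to nearly the cut-set bound. Under adaptive ordering, the value of a point-to-point link also depends on more than its capacity: it matters whether the link can be relied on within the current slot.

Our construction uses very large alphabets, which we have not tried to reduce, and it relies on noisy multi-terminal channels. We do not know how large the gain can be for small alphabets, or whether the factor $\alpha$ in Proposition 1(c) can be approached. We also do not know whether adaptive ordering can enlarge the capacity region of a network that consists only of point-to-point channels, under multiple unicast demands.
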